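# Critical width for the neural network-QFT correspondence: the phase diagram of the Gauss-net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erbin, Lahoche and Ousmane Samary placed the Gauss-net, a random neural network with a Gaussian 2-point function, on a lattice of inputs and defined two renormalization flows for it. We ask whether these flows meet a phase transition, across which a network of width $N$ stops resembling the free field, and show that they do. First, we locate a sharp transition in total variation for every finite data set, in terms of a generalized eigenvalue problem built from the kernel. Second, we obtain the critical surface of the lattice in closed form. Near it the network is still asymptotically free, but its propagator is deformed by the Airy kernel, and the Tracy–Widom distribution governs the crossover. Finally, we prove that the largest data sets on which the network resembles the free field have order $(\log N)^d$ points in dimension $d$, and asymptotically $\frac12\log N$ points on the line.

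## 1 Introduction and outline

A randomly initialized neural network becomes a Gaussian process as its width $N$ tends to infinity [1]. Halverson, Maiti and Stoner [2] interpreted this limit as a free quantum field theory (QFT) and the $1/N$ corrections as interactions. They also introduced the Gauss-net, whose 2-point function is a Gaussian kernel at every width.

Erbin, Lahoche and Ousmane Samary [3] built a renormalization group (RG) for this network. Their data-space is a $d$-dimensional lattice of spacing $a_0$ and side $L$, and the weights supply a third length $\xi$. Their *passive* flow changes $a_0$ and their *active* flow changes $\xi$. They compare the latter to changing the temperature of a ferromagnet, which suggests a question: *is there a critical temperature?* More precisely, for which $(a_0,L,\xi,N)$ can one network, evaluated on the whole data-space, be distinguished from a sample of the free field?

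In this paper, we show that as $N\to\infty$ there are two phases, separated by the surface
$$\log N=\frac{4d\,\xi^2}{a_0^2}\,\operatorname{arccosh}^2\!\Big(e^{a_0L/4\xi^2}\Big).\tag{1.1}$$
At larger widths, no test distinguishes the two laws. At smaller widths, a single linear combination of the outputs does. We compute the crossover between the phases, find the threshold for arbitrary data, and optimize it over all data sets.

Known quantitative limit theorems give rates at fixed inputs or in transport distances on function spaces [4, 5], and Edgeworth expansions at fixed inputs [6]. On the QFT side, finite width is known to generate non-local interactions [7] and to obstruct the Osterwalder–Schrader axioms [8, 9]. These works do not locate such a threshold.

The closest precedent is the random energy model [10]. At a single input, the Gauss-net is a signed version of its partition function, whose central limit theorem fails at an explicit temperature [11]. Kabluchko and Klimovsky [12] treat complex temperatures and local limits of the process. We borrow from this literature the truncation of the hidden weights at $\sqrt{2\log N}$. Our problem concerns the joint law at a growing number of inputs, which can be far from the free field while every single output is nearly Gaussian.

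The neurons of the Gauss-net are also the positive random features of [13]. We control their Gram matrix through a Christoffel function, as is standard in least squares [14]; the instability of Gaussian sampling for Hermite polynomials was observed in [15]. Our general threshold is related in spirit to the importance sampling theorem of Chatterjee and Diaconis [16]. On the lattice we meet the Chern–Simons, or Stieltjes–Wigert, matrix model [17, 18]. Its support and, in several regimes, its Airy edge are known [19, 20, 21]. We use them as tools, and prove the uniform estimates that we need.

**Outline.** Section 2 sets up the problem. Section 3 gives the critical width for arbitrary data. Section 4 treats the lattice and the two flows, and Section 5 optimizes over the data. All proofs are in Appendix A.

## 2 Gauss-net, data-space and hidden cut-off

### 2.1 Network and free field

The Gauss-net is the random function
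$$f(x)=W_1\exp\big(W_0x+b_0-\sigma_b^2-\sigma_W^2|x|^2/d\big),\qquad x\in\mathbb R^d .$$
The exponential acts on each of the $N$ hidden components. The entries of $W_0$, $W_1$, $b_0$ are independent centered Gaussians of variances $\sigma_W^2/d$, $\sigma_W^2/N$, $\sigma_b^2$. As in [3], we drop the output bias and set $\xi^2=d/2\sigma_W^2$. We keep $\sigma_b$ fixed.

Measuring $x$ in units of $\sqrt2\,\xi$ and $f$ in units of $\sigma_W$ gives
$$f(x)=\frac1{\sqrt N}\sum_{i=1}^N g_i\sqrt{v_i}\;e^{w_i\cdot x-|x|^2}.\tag{2.1}$$
Here $g_i\in\mathbb R$ and $w_i\in\mathbb R^d$ are standard Gaussians, $\mathbb Ev_i=1$, $\mathbb Ev_i^2=e^{4\sigma_b^2}$, and all these variables are independent. The 2-point function is $K(x,y)=e^{-|x-y|^2/2}$ for every $N$. The *free field* is the centered Gaussian field with covariance $K$.

**Definition 1.** For a finite set $X\subset\mathbb R^d$, let $\Delta_N(X)\in[0,1]$ be the total variation distance between the laws of the network and of the free field restricted to $X$.

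### 2.2 Data-space and the two flows

In our units, the data-space of [3], centered at the origin, is
$$X=\{x_0,\dots,x_{n-1}\}^d,\qquad x_j=a\Big(j-\frac{n-1}2\Big),\qquad a=\frac{a_0}{\sqrt2\,\xi},\qquad n=\frac L{a_0}.\tag{2.2}$$
The active flow changes $a$ at fixed $n$. The passive flow changes $a$ at fixed $an$.

### 2.3 Modes and hidden cut-off

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. To each input we attach a wave packet on the space of hidden weights:
$$\phi_x(w)=e^{w\cdot x-|x|^2}\sqrt{\gamma(w)}=(2\pi)^{-d/4}e^{-|w-2x|^2/4},\qquad \phi_x\phi_y=K(x,y)\,\gamma(w-x-y).\tag{2.3}$$
The packets with $x\in X$ span a real subspace $V\subset L^2(\mathbb R^d)$ of dimension $m=|X|$. Let $\chi$ be the column vector formed by an orthonormal basis of $V$, and put $\psi=\chi/\sqrt\gamma$ and $\rho=|\chi|^2$.

Apply to the outputs the invertible matrix which maps $(\phi_x)_{x\in X}$ to $\chi$. The free field becomes $\mathcal N(0,1_m)$. The network becomes a vector $\eta$ which, given the hidden layer, has law $\mathcal N(0,G)$, where
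$$G=\frac1N\sum_{i=1}^Nv_i\,\psi(w_i)\psi(w_i)^{T}.$$
Thus $\mathbb EG=1$. Moreover $\det G=\det\hat K/\det K$, where $\hat K$ is the covariance of $f|_X$ given the hidden layer.

In fixed dimension, a typical network has no hidden weight much beyond the radius
$$R=\sqrt{2\log N}.$$
A cut-off at radius $\Lambda$ removes from $\mathbb EG$ the matrix
$$Q_\Lambda=\int_{|w|>\Lambda}\chi\chi^T\,dw .$$
In the original variables, $1-Q_R$ corresponds to the truncated propagator
$$K_R(x,y)=K(x,y)\int_{|w|\le R}\gamma(w-x-y)\,dw .\tag{2.4}$$

## 3 Leaving the free theory: arbitrary data

The transition occurs when some mode of $V$ moves beyond the cut-off. By (2.3), the following number is the largest distance from the origin of the center of a mode.

**Definition 2.** The *hidden radius* of $X$ is
$$r_X=\max_{c\in\mathbb R^X\setminus\{0\}}\ \frac{\big|\sum_{x,y}c_xc_y\,(x+y)\,K(x,y)\big|}{\sum_{x,y}c_xc_y\,K(x,y)} .$$

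For $d=1$, it is the largest $|\lambda|$ such that $\det\big[(x+y-\lambda)K(x,y)\big]_{x,y\in X}=0$.

**Proposition 1.** *For every $d$, every $N$ and every finite $X\subset\mathbb R^d$,*
$$\Delta_N(X)\le4e^{2\sigma_b^2}\,|X|\,e^{-(R-r_X)^2/4}\qquad\text{if }R>r_X,\tag{3.1}$$
$$\Delta_N(X)\ge1-5\,(r_X-R)^{-2/3}\qquad\text{if }R<r_X.\tag{3.2}$$
*Moreover,*
$$|X|\le2\,(1+d\,r_X^2)^d.\tag{3.3}$$

The critical width is therefore given by $\log N_c\simeq r_X^2/2$. For fixed $d$ and any sequence of data sets, $\Delta_N\to1$ if $r_X-R\to\infty$, and $\Delta_N\to0$ if $R-r_X\ge3\sqrt{d\log\log N}$. The first two bounds do not involve $d$, so the threshold also holds to leading order in growing dimension, provided $|X|=N^{o(1)}$.

**Remark 1.** A single point has $r_X=2|x|$, which is the threshold of the random energy model [11]. In general $r_X\ge2\max_X|x|$, and $r_X$ can be much larger. By (3.3), it diverges with $|X|$ in fixed dimension, even if all inputs lie in a tiny ball around the origin.

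## 4 Crossing the critical surface: the lattice

### 4.1 Critical surface and Airy window

For the lattice (2.2), define
$$t=a^2n=\frac{a_0L}{2\xi^2},\qquad\theta=\sqrt{1-e^{-t}},\qquad b=\frac2a\operatorname{arccosh}e^{t/2},\qquad\ell=\Big(\frac a\theta\Big)^{1/3}.$$
For $d=1$, the squared Slater determinant of the modes is proportional to
$$\prod_{j<k}\sinh^2\frac{a(w_j-w_k)}2\ \prod_je^{-w_j^2/2}.$$
This is the $U(n)$ Chern–Simons matrix model, with 't Hooft coupling $t$ and spectral edge $b$. We measure the distance to criticality by
$$s=\frac{\sqrt{2d\log N}-d\,b}{\ell},\tag{4.1}$$
so that $s=0$ is the surface (1.1).

Let $K_{\rm Ai}(u,u')=\int_0^\infty{\rm Ai}(u+y){\rm Ai}(u'+y)\,dy$ be the Airy kernel. Let $\mathcal A_s$ be the operator with kernel $\prod_{i=1}^dK_{\rm Ai}(u_i,u_i')$ on the half-space $H_s=\{u_1+\dots+u_d>s\}$. We will see that it is positive and of trace class, with $0<\|\mathcal A_s\|<1$. List its eigenvalues as $(\lambda_j)$, repeating each one $2^d$ times, and put
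$$\Delta_*(s)=d_{\rm TV}\Big(\bigotimes_j\mathcal N(0,1-\lambda_j),\ \bigotimes_j\mathcal N(0,1)\Big).$$

**Proposition 2.** *Fix $d$ and $\bar a$. Let $N\to\infty$, with $n\ge1$ and $0<a\le\bar a$ depending arbitrarily on $N$.*

1. *If $s\to+\infty$, then $\Delta_N\to0$.*
2. *If $s\to-\infty$, then $\Delta_N\to1$.*
3. *If $a\to0$ and $s\to s_0\in\mathbb R$, then $f|_X$ is within $o(1)$, in total variation, of the centered Gaussian vector with covariance $K_R$. Furthermore,*
$$\Delta_N\to\Delta_*(s_0)\in(0,1),\qquad\frac{\det\hat K}{\det K}\to\det(1-\mathcal A_{s_0})^{2^d}\quad\text{in probability.}$$

For $d=1$, the last limit is $F_2(s_0)^2$, where $F_2$ is the Tracy–Widom distribution function [22]. There is no condition on $t$: the same profile holds whether it tends to zero, to a constant or to infinity.

**Remark 2.** In the critical window the network is asymptotically free with propagator $K_R$, which is not translation invariant. Its exact 2-point function is still $K$. The difference comes from networks of vanishing probability, so fixing the exact 2-point function does not fix the propagator of typical samples.

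### 4.2 Passive and active flows

With $Y=\operatorname{arccosh}e^{t/2}$, the surface (1.1) reads
$$\log N=2d\,\frac L{a_0}\cdot\frac{Y^2}t=2\sigma_W^2L^2\cdot\frac{Y^2}{t^2}.$$
We have $t=2\int_0^Y\tanh y\,dy$, where $\tanh y$ increases and $\tanh y/y$ decreases. Hence, as $t$ grows, $Y^2/t$ increases from $1$ to $\infty$ and $Y/t$ decreases from $\infty$ to $1/2$.

**Active flow.** Here $t\propto\sigma_W^2$. A trajectory crosses the surface exactly once if $\log N>2dL/a_0$, and the free phase lies at small $\sigma_W$. Otherwise it does not cross.

**Passive flow.** Here $t\propto a_0$. A trajectory crosses the surface exactly once if $\log N>\sigma_W^2L^2/2$, and the free phase lies at coarse resolution. Otherwise it does not cross.

**Remark 3.** The on-site 4-point function does not detect the transition. By (2.1), the excess kurtosis of $f(x)$ is $3(e^{4\sigma_b^2+4|x|^2}-1)/N$. On the critical surface at fixed $t$, its maximum over the lattice is $N^{t^2/2Y^2-1+o(1)}$. This tends to zero for small $t$ and diverges for large $t$.

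## 5 Filling the data-space: the capacity

We now allow the inputs to be placed freely and ask how many of them can see a free field.

**Proposition 3.** *Let $N\to\infty$ and let $X=X_N\subset\mathbb R^d$, with $d$ fixed.*

1. *If $|X|>2(1+8d\log N)^d$, then $\Delta_N\to1$. There are sets of $(1-o(1))(\log N/2d)^d$ points with $\Delta_N\to0$.*
2. *Let $d=1$ and $M_N\to\infty$. If*
$$|X|\ge\tfrac12\log N+M_N(\log N)^{1/3},$$
*then $\Delta_N\to1$. There are sets with $|X|\ge\frac12\log N-M_N(\log N)^{1/3}$ and $\Delta_N\to0$.*

Counting parameters would only give an obstruction at order $N$ points. The second statement rests on an exact extremal property: on the line, no arrangement of $n$ inputs has a smaller $\|Q_\Lambda\|$ than the limit in which they all merge at the origin (Lemma 4).

## 6 Conclusion and outlooks

Both flows of [3] can cross a sharp transition, located at (1.1). The width acts as a cut-off on the hidden weights, and the free description holds until a mode of the data reaches that cut-off. Keeping this description requires a width exponential in $L/a_0$ in the continuum limit, and exponential in $L^2/\xi^2$ in the large volume limit.

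We have not computed the crossover profile at fixed $a>0$, nor the optimal constant in Proposition 3 for $d\ge2$. Our results concern untrained networks whose outputs are known exactly. For tightly clustered inputs the distinguishing test needs high output precision, and it would be interesting to include this precision in the phase diagram.

## A Proofs and technical discussions

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. From Section A.2 on, constants may depend on $d$, $\sigma_b$ and $\bar a$.

### A.1 Proof of Proposition 1

**Preliminaries.** Let $M$ be positive definite and $B=M^{-1/2}GM^{-1/2}-1$. If $\|B\|_2\le1/2$, the relative entropy of $\mathcal N(0,G)$ with respect to $\mathcal N(0,M)$ is $\frac12\operatorname{tr}(B-\log(1+B))\le\frac12\|B\|_2^2$. Pinsker's inequality then gives, in all cases,
$$d_{\rm TV}\big(\mathcal N(0,G),\mathcal N(0,M)\big)\le\min\big(1,\,2\|M^{-1}\|\,\|G-M\|_2\big).\tag{A.1}$$
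By convexity, the expectation of the right side bounds $d_{\rm TV}(\eta,\mathcal N(0,M))$.

For a unit vector $\nu$, define $T_\nu$ on $V$ by $T_\nu\phi_x=(\nu\cdot x)\phi_x$. Then $\langle\phi_x,(T_\nu+T_\nu^*)\phi_y\rangle=\nu\cdot(x+y)K(x,y)$, so that
$$r:=r_X=\max_\nu\|T_\nu+T_\nu^*\|.$$
We also have $\partial_\nu\psi_k=(T_\nu\chi_k)/\sqrt\gamma$. The positive function $\Psi=|\psi|^2=\rho/\gamma$ thus satisfies $\partial_\nu\Psi=\psi^T(T_\nu+T_\nu^*)\psi$, with the operators written in the basis $\chi$. Therefore
$$|\nabla\log\Psi|\le r.\tag{A.2}$$

**Proof of (3.1).** We use Herbst's argument [23]. Apply the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(\varphi^2)\le2\,\mathbb E|\nabla\varphi|^2$ to $\varphi=\Psi^{p/2}$. By (A.2),
$$\frac d{dp}\Big(\frac1p\log\mathbb E\Psi^p\Big)=\frac{\operatorname{Ent}(\Psi^p)}{p^2\,\mathbb E\Psi^p}\le\frac{r^2}2 .$$
Since $\mathbb E\Psi=m$, we get $(\mathbb E\Psi^p)^{1/p}\le m\,e^{(p-1)r^2/2}$ for $p\ge1$.

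The summands $Z_i$ of $G$ have $\|Z_i\|_2=v_i\Psi(w_i)/N$. For $1\le p\le2$, symmetrization gives
$$\mathbb E\|G-1\|_2^p\le2^p\,\mathbb E\Big(\sum_i\|Z_i\|_2^2\Big)^{p/2}\le2^p\sum_i\mathbb E\|Z_i\|_2^p .$$
Hence
$$\mathbb E\|G-1\|_2\le2e^{2\sigma_b^2}\,m\,\exp\Big[-\frac{p-1}2\Big(\frac{R^2}p-r^2\Big)\Big].$$
If $R\le2r$, the choice $p=R/r$ gives the exponent $-(R-r)^2/2$. If $R>2r$, the choice $p=2$ gives $-(R^2-2r^2)/4\le-(R-r)^2/4$. Now apply (A.1).

**Proof of (3.2).** Choose $\nu$ and a unit vector $\chi_*=\sum c_x\phi_x$ such that $(T_\nu+T_\nu^*)\chi_*=r\chi_*$. By (2.3), under the probability density $\chi_*^2$ the variable $\nu\cdot w$ has mean $r$ and second moment
$$1+\sum_{x,y}c_xc_y\big(\nu\cdot(x+y)\big)^2K(x,y)=1+2\big\langle(T_\nu+T_\nu^*)\chi_*,T_\nu\chi_*\big\rangle=1+r^2 .$$
Its variance is one, so
$$\int_{\nu\cdot w\le r-\delta}\chi_*^2\,dw\le\delta^{-2}\qquad(\delta>0).\tag{A.3}$$

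Take $\delta=(r-R)/2$ and consider $O=\sum c_xf(x)$. Except with probability $Ne^{-(R+\delta)^2/2}\le e^{-\delta^2/2}$, all neurons have $\nu\cdot w_i\le r-\delta$. The contribution of such neurons to $O$ has second moment at most $\delta^{-2}$. Therefore
$$\mathbb P(|O|>\delta^{-2/3})\le e^{-\delta^2/2}+\delta^{-2/3}\le2\delta^{-2/3}.$$
For the free field, $O$ is standard normal and $\mathbb P(|O|\le\delta^{-2/3})\le\delta^{-2/3}$. Thus $1-\Delta_N\le3\delta^{-2/3}$, which implies (3.2).

**Proof of (3.3).** Since $\operatorname{tr}T_\nu^2=\sum_x(\nu\cdot x)^2\ge0$, we have $\|T_\nu\|_2^2\le\frac12\operatorname{tr}(T_\nu+T_\nu^*)^2\le mr^2/2$. Summing over the coordinate directions gives
$$\sum_k\int|\nabla\psi_k|^2\,\gamma\,dw\le\tfrac12\,dmr^2 .$$
The $\psi_k$ are orthonormal in $L^2(\gamma)$. The left side is therefore at least the sum of the $m$ lowest eigenvalues of the Ornstein–Uhlenbeck operator, so at least $m/2$ of these are at most $dr^2$. The eigenvalues are $j_1+\dots+j_d$ with integers $j_i\ge0$, and at most $(1+dr^2)^d$ of them are that small. $\square$

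### A.2 The hidden cut-off

Put $R_\pm=R\pm R^{-1/2}$.

**Lemma 1.** *Fix $d$, and let $X=X_N$ be arbitrary.*

(a) *If $\|Q_{R_+}\|\to1$, then $\Delta_N\to1$.*

(b) *If $\limsup\|Q_R\|<1$ and $\operatorname{tr}(Q_{R_-}-Q_{R_+})\to0$, then $\|G-(1-Q_R)\|_1\to0$ in probability, and $d_{\rm TV}(\eta,\mathcal N(0,1-Q_R))\to0$.*

*Proof.* The probability that some $|w_i|$ exceeds $R_+$ is at most $CR^de^{-\sqrt R}\to0$, so we may discard such neurons.

(a) The component of $\eta$ along a top eigenvector of $Q_{R_+}$ then has second moment $1-\|Q_{R_+}\|\to0$. For the free field this component is standard normal.

(b) If $r_X>R$, then (A.3) gives $1-\|Q_R\|\le(r_X-R)^{-2}$. Hence $r_X\le2R$ eventually, and $m\le CR^{2d}$ by (3.3). By (A.2), $\log\rho$ is $4R$-Lipschitz on $|w|\le2R$. Averaging over a ball of radius $1/R$ gives $\rho(w)\le CR^dm$ for $|w|\le R$.

Let $G'$ be the part of $G$ coming from neurons with $|w_i|\le R_-$. In this region $N\gamma\ge ce^{\sqrt R}$. We have $\mathbb EG'=1-Q_{R_-}$ and
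$$\mathbb E\|G'-\mathbb EG'\|_1^2\le m\,\mathbb E\|G'-\mathbb EG'\|_2^2\le Cm\int_{|w|\le R_-}\frac{\rho^2}{N\gamma}\,dw\le CR^dm^3e^{-\sqrt R}\to0 .$$
The shell $R_-<|w_i|\le R_+$ contributes a positive matrix of expected trace $\operatorname{tr}(Q_{R_-}-Q_{R_+})\to0$. The same trace bounds $\|Q_{R_-}-Q_R\|_1$. This proves the first claim, and (A.1) gives the second. $\square$

### A.3 The edge in one dimension

Let $d=1$ and $\alpha=\log(1+\theta)$. The definitions give
$$b=an+\frac{2\alpha}a,\qquad2\sqrt n\le b\le an+2\sqrt n,\qquad\max\Big(a^2,\frac1n\Big)\le\ell^6\le a^2+\frac1n.\tag{A.4}$$
In particular $\ell$ is bounded.

Let $q=e^{-a^2}$ and $(q)_k=\prod_{j=1}^k(1-q^j)$, and define $x_n$ by (2.2). The orthogonalization of equally spaced Gaussians is classical [24]. For $0\le k\le n$, set
$$\chi_k=(q)_k^{-1/2}\sum_{j=0}^k\frac{(q)_k}{(q)_j(q)_{k-j}}\,(-q^{1/2})^{k-j}\phi_{x_j}.$$
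The $q$-binomial theorem yields
$$\Phi_k(z):=\int\chi_k\phi_z\,dw=(q)_k^{-1/2}\,e^{-(z-x_k)^2/2}\prod_{j<k}\big(1-e^{-a(z-x_j)}\big).\tag{A.5}$$
This vanishes at $x_0,\dots,x_{k-1}$ and equals $(q)_k^{1/2}$ at $x_k$, so the $\chi_k$ are orthonormal. A Gaussian integration, applied to each $\phi_{x_j}$, gives along any vertical line
$$\chi_k(w)=(2\pi)^{-3/4}\int e^{(z-w/2)^2}\,\Phi_k(z)\,\frac{dz}i .\tag{A.6}$$

Put $h=1/((1+\theta)\ell^2)$ and $\chi_k=0$ for $k<0$. For $u\in\mathbb R$ and $y>0$, define
$$A_n(u,y)=\sqrt{h\ell}\;\chi_{n-\lceil hy\rceil}(b+\ell u),\qquad\mu(u)=\ell\rho(b+\ell u)=\int_0^\infty A_n(u,y)^2\,dy .$$

**Lemma 2.** (a) *For every $\kappa>0$, we have $\int e^{\kappa u}\mu(u)\,du\le C_\kappa$, uniformly in $n\ge1$ and $a\le\bar a$.*

(b) *If $\ell\to0$, then $A_n(u,y)\to{\rm Ai}(u+y)$ in $L^2([-U,U]\times\mathbb R_+)$ for every $U$.*

*Proof.* **Step 1: the double saddle.** Let $F(x)=\log(1-e^{-x})=-\sum_{j\ge1}e^{-jx}/j$. For $\operatorname{Re}\zeta\ge0$, put $S(\zeta)=\zeta^2+\log\Phi_n(b/2+\zeta)$. By (A.5),
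$$S(\zeta)=\zeta^2-\tfrac12\Big(\zeta+\frac\alpha a-\frac a2\Big)^2-\tfrac12\log(q)_n+\sum_{j=1}^nF\big(\alpha+a^2(j-\tfrac12)+a\zeta\big).$$
We compare it with
$$S_0(\zeta)=\zeta^2-\tfrac12\Big(\zeta+\frac\alpha a\Big)^2+\frac1{a^2}\int_\alpha^{\alpha+t}F(x+a\zeta)\,dx .$$
Since $e^\alpha=1+\theta$ and $e^{\alpha+t}=1/(1-\theta)$, we have
$$F(\alpha+t)=\log\theta=F(\alpha)+\alpha,\qquad F'(\alpha)=\frac1\theta,\qquad F'(\alpha+t)=\frac1\theta-1 .$$
With $F''=-F'(1+F')$, this gives $S_0'(0)=S_0''(0)=0$ and $S_0'''(0)=2\ell^3$.

For $p\ge2$ we have $\int_\alpha^{\alpha+t}|F^{(p)}|\le C_p\theta^{2-p}$, as one sees by treating $t\le1$ and $t>1$ separately. The series for $F$ shows that the bound persists after the shift by $a\zeta$. Thus $S_0''''=O(\ell^6)$, and replacing the sum by the integral (the midpoint rule) changes the $p$-th derivative in $\zeta$ by $O(a^2\ell^{3p})$ for each $p\ge0$. Since $a\le\ell^3$, Taylor's formula gives
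$$S(\tau/\ell)-S(0)=\tau^3/3+O\big(\ell^2(1+|\tau|)^4\big),\qquad\operatorname{Re}\tau\ge0.\tag{A.7}$$

As $F'$ is convex and $F''$ is concave, the midpoint rule also gives $S'(0)\le a/2$ and $S''\ge S_0''$ on $[0,\infty)$. On $[\alpha,\infty)$ we have $F'''>0$ and $|F''''|\le CF'''/\theta$. Hence $S_0'''>0$ on $[0,\infty)$, and $S_0'''\ge c_\kappa\ell^3$ on $[0,\kappa/\ell]$, where $a\zeta/\theta\le\kappa\ell^2$. Consequently
$$S''(\zeta)\ge c_\kappa\ell^2\qquad\text{for }\zeta\ge\kappa/\ell.\tag{A.8}$$

**Step 2: normalization.** In $\log(q)_n=\sum_{j=1}^nF(a^2j)$, apply Stirling's formula to $\log x$ and the trapezoidal rule to $F(x)-\log x$, whose second derivative is integrable. We find
$$\log(q)_n=\frac1{a^2}\int_0^tF+\frac12\log\frac{2\pi\theta^2}{a^2}+O(\ell^6).$$
The coefficient of $a^{-2}$ in $S(0)$ is then $\int_\alpha^{\alpha+t}F-\frac12\int_0^tF-\frac12\alpha^2$. It tends to zero with $t$, and its derivative in $t$ is
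$$\alpha'\,\big(F(\alpha+t)-F(\alpha)-\alpha\big)+F(\alpha+t)-\tfrac12F(t)=0 .$$
So it vanishes. The remaining terms are $\frac\alpha2-\frac14\log(2\pi\theta^2/a^2)+O(\ell^6)$, that is,
$$e^{S(0)}=(2\pi)^{-1/4}\sqrt{\ell/h}\;e^{O(\ell^6)}.\tag{A.9}$$

**Step 3: lower modes.** By (A.5), for $1\le j\le n$,
$$\frac{\Phi_{n-j+1}}{\Phi_{n-j}}\Big(\frac b2+\zeta\Big)=\frac{(1+\theta)\,e^{a\zeta}q^{1-j}-q^{1/2}}{\sqrt{1-q^{n-j+1}}}.\tag{A.10}$$
For real $\zeta\ge\kappa/\ell$, this is at least $((1+\theta)e^{a\zeta}-1)/\theta\ge1+\kappa/h$. If $\ell\to0$, $j=O(h)$ and $\zeta=\tau/\ell$ with $\tau$ fixed, it equals $1+\tau/h+O(h^{-2})$. In that limit $n/h\to\infty$, and $\Phi_{n-\lceil hy\rceil}/\Phi_n\to e^{-\tau y}$.

**Step 4: the contour integral.** The series for $F$ gives $\operatorname{Re}F(x+i\omega)\le F(x)-\frac12\omega^2F''(x)$. On the line $z=b/2+\zeta+i\omega$ with real $\zeta\ge\kappa/\ell$, the integrand of (A.6) is therefore bounded in modulus by its value at $\omega=0$ times $e^{-S''(\zeta)\omega^2/2}$. This holds for all $k\le n$, because omitting factors of the product in (A.5) only improves the decay.

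Take $\zeta=\kappa/\ell$. Then (A.7)–(A.10) give
$$|A_n(u,y)|\le C_\kappa\,e^{-\kappa u+\ell^2u^2/4}\,(1+\kappa/h)^{-\lceil hy\rceil}.\tag{A.11}$$
When $\ell\to0$, they also give, by dominated convergence,
$$A_n(u,y)\to\frac1{2\pi i}\int_{\kappa+i\mathbb R}e^{\tau^3/3-(u+y)\tau}\,d\tau={\rm Ai}(u+y).$$
Together with (A.11), this proves (b).

**Step 5: tails.** For $u\ge0$, take instead $\zeta=\kappa/\ell+\ell u/2$. The function $\log\Phi_n(b/2+\zeta)$ has derivative at most $a/2$ at $0$ and second derivative at most $-1$. Its increment from $\kappa/\ell$ to this $\zeta$ is thus at most $-\kappa u/2+a^2/8$. So the exponential in (A.11) can be replaced by $e^{-\kappa u/2}$. Squaring both bounds and integrating over $y$ gives
$$\mu(u)\le C_\kappa e^{-\kappa u}\quad(u\ge0),\qquad\mu(u)\le C_\kappa e^{3\kappa|u|}\quad(-\kappa\ell^{-2}\le u\le0).\tag{A.12}$$

Now let $U\ge\kappa\ell^{-2}$ and $k=\max(0,n-\lceil U\ell^{-2}\rceil)$. If $k\ge1$, the first $k$ sites form a left translate of the centered lattice with $k$ sites. The edge $b_k$ of that lattice is at most $b-\ell U$, since $\partial_kb_k=a(1-q^k)^{-1/2}\ge\ell^3$ for $k\le n$. By the first bound in (A.12) for that lattice, $\sum_{j<k}\chi_j^2$ has mass at most $C$ beyond $b-\ell U$. The other modes have total mass $n-k\le1+U^2/\kappa$.

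We conclude that $\int_{-U}^\infty\mu\le C_\kappa e^{3\kappa U}$ for all $U\ge0$ and all $\kappa>0$. With the first bound in (A.12), this proves (a). $\square$

### A.4 The corners in dimension $d$

For the lattice, $V$ is a tensor power of the one-dimensional space. Its modes essentially fill the cube $[-b,b]^d$, whose $2^d$ corners reach the cut-off first. In this subsection $s$ is a free parameter, and $\Lambda(s)=\sqrt d\,b+\ell s/\sqrt d$.

**Lemma 3.** (a) $\operatorname{tr}Q_{\Lambda(s)}\le Ce^{-s}$.

(b) *If $\ell\to0$ and $s\to s_0$, the ordered eigenvalues of $Q_{\Lambda(s)}$ converge, in the norm of summable sequences, to those of $2^d$ copies of $\mathcal A_{s_0}$.*

(c) *We have $0<\|\mathcal A_s\|<1$, and $\|\mathcal A_s\|\to1$ as $s\to-\infty$.*

*Proof.* (a) The space $V$ is invariant under the coordinate reflections $\mathcal R_\epsilon$, $\epsilon\in\{\pm1\}^d$. It thus suffices to consider the positive orthant, where we write $w_i=b+\ell u_i$. Let $u_i^\pm$ be the positive and negative parts of $u_i$.

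The vector with components $\min(w_i,b)$ has squared norm at most $db^2-b\ell\sum u_i^-$. Hence
$$|w|\le\sqrt d\,b+\frac\ell{\sqrt d}\sum_i\Big(\sqrt d\,u_i^+-\frac{u_i^-}2\Big).$$
On the region $\Omega=\{u:\ \text{all }w_i\ge0,\ |w|>\Lambda(s)\}$, the last sum exceeds $s$. Lemma 2(a) gives
$$\int_\Omega\prod_ie^{|u_i|/4}\mu(u_i)\,du\le e^{-s}\Big(\int e^{(\sqrt d+1/4)u^+-u^-/4}\mu(u)\,du\Big)^d\le Ce^{-s},\tag{A.13}$$
which implies (a).

(b) Identify $L^2(dw)$ with $L^2(du)$ unitarily. The operator $\mathcal U:L^2(\mathbb R_+^d)\to L^2(\mathbb R^d)$ with kernel $\prod_iA_n(u_i,y_i)$ is a partial isometry with range $V$. Let $\mathcal U_\infty$ have kernel $\prod_i{\rm Ai}(u_i+y_i)$. It is an isometry, because the Airy transform is unitary on $L^2(\mathbb R)$.

Since $\ell/b\to0$, we have $1_\Omega\to1_{H_{s_0}}$ almost everywhere. Lemma 2(b) handles compact sets of $u$, and (A.13), with Fatou's lemma for the limit, handles their complements. We obtain
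$$D:=1_\Omega\,\mathcal U\ \longrightarrow\ D_\infty:=1_{H_{s_0}}\mathcal U_\infty$$
in Hilbert–Schmidt norm. In particular $\mathcal A_{s_0}=D_\infty D_\infty^*$ is positive and of trace class.

The nonzero eigenvalues of $Q_\Lambda$ are those of $1_{|w|>\Lambda}\,\mathcal U\mathcal U^*\,1_{|w|>\Lambda}$. Folding all orthants onto the positive one turns this operator into the block matrix
$$\big(D\,\mathcal U^*\mathcal R_{\epsilon\epsilon'}\,\mathcal U\,D^*\big)_{\epsilon,\epsilon'} .$$
Its diagonal blocks equal $DD^*$ and converge to $\mathcal A_{s_0}$ in trace norm.

For fixed $\varphi$, the functions $\mathcal U\varphi$ have norm at most $\|\varphi\|$. They converge on compact sets of $u$ to $\mathcal U_\infty\varphi$, whose norm is exactly $\|\varphi\|$. Their mass outside the positive orthant therefore tends to zero. So the contractions $\mathcal U^*\mathcal R_\epsilon\mathcal U$ tend weakly to zero for every nontrivial reflection. Approximating $D_\infty$ by operators of finite rank shows that the off-diagonal blocks tend to zero in trace norm. Lidskii's inequality now gives (b).

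(c) The kernel of $\mathcal A_s$ is positive on the diagonal, so $\mathcal A_s\ne0$. An eigenfunction with eigenvalue $1$ would be supported in $H_s$ and lie in the range of $\mathcal U_\infty$. Functions in this range are entire, by the decay of ${\rm Ai}$, so there is no such eigenfunction. Finally, as $s\to-\infty$, $\mathcal A_s$ converges strongly to the nonzero projection $\mathcal U_\infty\mathcal U_\infty^*$. $\square$

### A.5 Proof of Proposition 2

By (4.1), $R=\Lambda(s)$. Define $s_\pm$ by $R_\pm=\Lambda(s_\pm)$. If $b\le2R$, then (A.4) gives $\ell\ge n^{-1/6}\ge R^{-1/3}$, so $s_\pm-s=O(R^{-1/6})$. If $b>2R$, then $s$ and $s_\pm$ are all at most $-cR$. In each part of the proposition, $s_\pm$ thus have the same limit as $s$.

**Part 1.** Lemma 3(a) gives $\operatorname{tr}Q_{R_-}\to0$. Lemma 1(b) and (A.1) then give $\Delta_N\to0$.

**Part 2.** Here $b\to\infty$, so $n\to\infty$ by (A.4). Passing to subsequences, we may assume that either $\ell\to0$ or $\ell\ge c>0$.

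If $\ell\to0$, then $Q_{R_+}\ge Q_{\Lambda(s')}$ eventually, for every fixed $s'$. Lemma 3(b) and (c) give
$$\|Q_{R_+}\|\to1,\tag{A.14}$$
and Lemma 1(a) applies.

If $\ell\ge c$, then (A.4) shows that $a$ is bounded below and that $b=2x_{n-1}+O(1)$. A corner of the lattice gives $r_X\ge\sqrt d\,b-O(1)$. So $r_X-R\to\infty$, and (3.2) applies.

**Part 3.** Again $n\to\infty$, so $\ell\to0$. By Lemma 3(b), the spectra of $Q_{R_-}$, $Q_R$ and $Q_{R_+}$ have the same limit. With Lemma 3(c), this verifies the hypotheses of Lemma 1(b), which gives the Gaussian approximation with covariance (2.4).

The limit of $\Delta_N$ follows from the convergence of the eigenvalues and from (A.1), which extends to infinite products by taking limits of marginals. The limit of $\det G$ follows from the continuity of Fredholm determinants in trace norm. The two product measures defining $\Delta_*$ are distinct, and they are equivalent by Kakutani's theorem. Hence $0<\Delta_*<1$. $\square$

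### A.6 Proof of Proposition 3

Let $d=1$, and let $Q^0_\Lambda$ be defined like $Q_\Lambda$ for the space $\{p\sqrt\gamma:\ \deg p<n\}$. Taking divided differences shows that this space is the limit of the lattice spaces as $a\to0$ at fixed $n$. The next proof compares functions with the same zeros, a classical device for exponential sums [25].

**Lemma 4.** *For every $X\subset\mathbb R$ with $|X|\ge n$ and every $\Lambda>0$, we have $\|Q_\Lambda\|\ge\|Q_\Lambda^0\|$.*

*Proof.* Let $p$ maximize the ratio
$$J(p)=\int_{|w|>\Lambda}p^2\gamma\ \Big/\int_{|w|\le\Lambda}p^2\gamma$$
over polynomials of degree less than $n$. It suffices to find a function in the span of $\{e^{xw}\}_{x\in X}$ whose ratio is at least $J(p)$. By parity, we may take $p$ even or odd.

All zeros of $p$ are real. Otherwise $p$ has a positive quadratic factor $p_2$. For small $\varepsilon>0$, replacing it by $p_2+\varepsilon(w^2-\Lambda^2)$ decreases $|p|$ inside $(-\Lambda,\Lambda)$ and increases it outside, contradicting maximality. So we may write $p=\prod_{j=1}^{k-1}(w-z_j)$, with real $z_j$ and $k\le n$.

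Choose distinct $x_1,\dots,x_k\in X$ and put $z_k=w$. The Harish-Chandra–Itzykson–Zuber formula [26] states that, for the Haar probability measure on $U(k)$,
$$H(w):=\int_{U(k)}e^{\sum_{i,j}x_iz_j|U_{ij}|^2}\,dU=\frac{\big(\prod_{j<k}j!\big)\det(e^{x_iz_j})}{\prod_{i<j}(x_j-x_i)(z_j-z_i)} .$$
Hence $pH$ lies in the span of the $e^{x_iw}$. By continuity, this remains true when zeros of $p$ coincide.

The integral expresses $H$, and therefore $H^2$, as a positive mixture of exponentials in $w$. So $\tilde H(w)=\frac12(H(w)^2+H(-w)^2)$ is a positive mixture of hyperbolic cosines, and is nondecreasing in $|w|$. Since $p^2\gamma$ is even, we may replace $H^2$ by $\tilde H$ in both integrals of $J(pH)$. Now $\tilde H\ge\tilde H(\Lambda)$ in the numerator and $\tilde H\le\tilde H(\Lambda)$ in the denominator, so $J(pH)\ge J(p)$. $\square$

**Part 1.** If $|X|>2(1+8d\log N)^d$, then $r_X>2R$ by (3.3), and (3.2) applies.

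For the other statements, take lattices with $n=\frac1{2d}\log N\pm M_N(\log N)^{1/3}+O(1)$. We may assume that $M_N\le(\log N)^{1/3}$, since decreasing $M_N$ strengthens the claims. Choose $a=a_N$ so small that $b=2\sqrt n+O(1/n)$ and $\ell\sim n^{-1/6}$. Then (4.1) gives $s\to\mp\infty$. With the lower sign, Proposition 2 provides the sets with $\Delta_N\to0$ in both parts.

**Part 2.** Take $d=1$ and the upper sign, rounding $n$ down. Then (A.14) holds for these lattices. By taking $a_N$ smaller if necessary, we deduce that $\|Q^0_{R_+}\|\to1$. By Lemma 4, $\|Q_{R_+}\|\to1$ for every sequence of sets with $|X|\ge n$, and Lemma 1(a) gives $\Delta_N\to1$. $\square$
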